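# Group Sparse Recovery at the Computational Limit: Sharp Threshold and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Gaussian measurements an efficient algorithm needs to recover, stably, a signal supported on $T$ out of $N$ groups of size $s$, with arbitrary correlation inside the groups. To first order the answer is $n^*=T\max\{s,\alpha\}$, where $\alpha-s\ln(1+\alpha/s)=2\ln(N/T)$. Above $n^*$, a monotone form of the primal dual active set algorithm of Jiao, Jin and Lu succeeds for any fixed signal and any bounded noise, and it returns the oracle solution when the noise is small. Below $n^*$, stable recovery is either impossible or hard. Hardness is proved unconditionally for polynomial estimators of degree $N^c$. For all algorithms of subexponential running time it is proved by a reduction from negatively spiked sparse PCA, whose hardness is assumed. The gap between exhaustive search and efficient recovery therefore closes at the critical group size $s=\frac{2}{1-\ln2}\ln(N/T)$. From this size on, $1+o(1)$ measurements per nonzero coefficient suffice in polynomial time.

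**Index Terms:** group sparsity, phase transition, primal dual active set algorithm, computational-statistical gap, low-degree polynomials, average-case reduction

## I. Introduction

Group sparse recovery asks for a vector $x^\dagger\in\mathbb R^p$ from data
$$y=\Psi x^\dagger+\eta\in\mathbb R^n,\qquad \|\eta\|\le\epsilon. \tag{1}$$
The coordinates are divided into $N$ groups $G_1,\dots,G_N$ of size $s$, and $x^\dagger$ vanishes on all but $T$ of them. Jiao, Jin and Lu [1] studied the model
$$\min_x\ \tfrac12\|\Psi x-y\|^2+\lambda\|x\|_{\ell^0(\ell^2)}, \tag{2}$$
whose penalty counts the nonzero groups. They showed that (2) is unaffected by correlation inside the groups, and solved it by a group primal dual active set algorithm with continuation (GPDASC).

### A. The number of measurements

In the experiments of [1], GPDASC recovers supports far more reliably than group lasso. The theory does not explain this. It requires the blockwise mutual coherence to be below $1/(3T)$, which for $p\ge2n$ forces $n$ to be at least of order $T^2s$.

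An oracle that knows the support needs only about $Ts$ measurements. Group lasso needs at least about $2Ts$ when $T\ll N$, however large the groups are [4], [5]. For $s=1$, the known stable and efficient methods lose a logarithmic factor against the oracle. This leaves three questions. How far can an efficient nonconvex method go? Can it match the oracle, and for which group sizes? Could another efficient method do better?

### B. The threshold and our contributions

Let $L=\ln(N/T)$, and define $\alpha>0$, $n^*$ and $\gamma^*$ by
$$\alpha-s\ln\Big(1+\frac\alpha s\Big)=2L,\qquad n^*=T\max\{s,\alpha\},\qquad \gamma^*=\frac2{1-\ln 2}\approx6.52. \tag{3}$$
Then $n^*=Ts$ if and only if $s\ge\gamma^*L$. The following theorem summarizes our results. The design and the notion of stability are defined in Section II.

**Main Theorem.** *Fix $\delta,\theta\in(0,\frac12]$. Let $N\to\infty$ with $N^\theta\le T\le N^{1-\theta}$ and arbitrary $s\ge1$.*

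*(i) If $n\ge(1+\delta)n^*$, then Algorithm 1 is $C(\delta)$-stable and runs in polynomial time.*

*(ii) If $n\le(1-\delta)n^*$ and $s\ge\gamma^*L$, then no algorithm is stable.*

*(iii) If $n\le(1-\delta)n^*$ and $s<\gamma^*L$, there is a distribution of signals, with small noise, on which no estimator of degree $N^c$ improves asymptotically on the estimate $0$. Under Assumption 3.1, for any constants $C,\varepsilon>0$, no algorithm with running time $\exp(T^{1-\varepsilon})$ is $C$-stable.*

Part (i) is Theorem 8, part (ii) is Proposition 3, and part (iii) is Theorem 5 with Corollary 7. Only the last sentence of (iii) is conditional.

Table I lists the limiting number of measurements per nonzero coefficient. Its last row is given for comparison only. That row evaluates the usual group lasso formula $\inf_{t}\{T(s+t^2)+(N-T)\mathbb E(\chi_s-t)_+^2\}$ [5], [6], which equals $(1+o(1))T(2s+\alpha)$ when $s/L$ is fixed and $L\to\infty$.

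**Table I.** Limiting values of $n/(Ts)$.

| $s/L$ | 1 | 2 | 4 | $\gamma^*$ | 20 |
|---|---|---|---|---|---|
| exhaustive search | 1 | 1 | 1 | 1 | 1 |
| efficient recovery, $n^*$ | 3.51 | 2.15 | 1.36 | 1 | 1 |
| group lasso | 5.51 | 4.15 | 3.36 | 3 | 2.52 |

### C. Connections with existing works and organization

Coherence conditions for group sparse recovery appear in [1], [2]. The order $T(s+L)$ follows from block restricted isometry arguments [3]. Sharp thresholds for group lasso are given in [4]–[6].

The closest positive result is due to Donoho, Johnstone and Montanari [7]. They found that message passing with block James–Stein shrinkage approaches $n=Ts$ if first $N\to\infty$ with $T/N$ fixed, and then $s\to\infty$. That order of limits does not reveal a critical group size.

For $s=1$, the constant $2$ in $n^*\approx2TL$ is familiar from lasso and orthogonal matching pursuit [8], [9]. Gamarnik and Zadik [10] gave geometric evidence of a computational gap. Bandeira et al. [11] found the low-degree threshold for *detection*. It matches $2TL$ only for $T=N^{o(1)}$ and gives no obstruction for $T\ge\sqrt N$. Lower bounds for first order methods in the proportional regime are proved in [12].

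Negatively spiked models were used as a source of hardness in [13]–[15]. They were reduced to sparse regression with *correlated* designs in [16], [17]. Worst-case designs are studied in [18], [19]. Our reduction produces an exactly isotropic design and preserves the sharp constant.

Algorithm 1 takes its whitened dual variable and its continuation from [1]. Its stagewise selection is related to [20], [21], and the signal with one active group per section in Section III is modeled on [21]. The low-degree proof uses the cumulant bound of Schramm and Wein [22].

Section II fixes the setting and states the basic estimates. Section III contains the lower bounds, and Section IV the algorithm. The proofs are in the appendices.

## II. Preliminaries

### A. Problem setting and notations

Let $N>T$, and let $Z=[Z_1,\dots,Z_N]$ have blocks $Z_i\in\mathbb R^{n\times s}$ with independent $\mathcal N(0,1/n)$ entries. The design is
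$$\Psi_{G_i}=Z_i\Sigma_i^{1/2},$$
where the $\Sigma_i$ are arbitrary fixed positive definite matrices. With $v_i=\Sigma_i^{1/2}x^\dagger_{G_i}$, model (1) reads $y=Zv+\eta$. An estimate $\hat x$ corresponds to $\hat v$ in the same way.

The true active set is $\mathcal A^\dagger=\{i:v_i\ne0\}$, with $|\mathcal A^\dagger|\le T$. The oracle solution $x^o$ is the least-squares solution on $\mathcal A^\dagger$. For a set $J$ of groups, $Z_J$ and $v_J$ are the corresponding submatrix and subvector. We write $P_i$ for the orthogonal projection onto the range of $\Psi_{G_i}$, which does not depend on $\Sigma_i$.

An algorithm receives $\Psi$, $y$ and $\epsilon$. It is **$C$-stable** if, for every such signal, every $\epsilon\ge0$ and every fixed $\eta$ with $\|\eta\|\le\epsilon$,
$$\mathbb P\big(\|\hat v-v\|\le C\epsilon\big)\ge\tfrac23 .$$
The lower bounds hold even if the algorithm knows $T$ and the $\Sigma_i$. Algorithm 1 uses neither. Running times count operations on real numbers, including Gaussian sampling.

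### B. Basic estimates

Put $\Phi(b)=\frac12\big(b-s\ln(1+b/s)\big)$, so that $\Phi(\alpha)=L$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *(i) $\alpha>2L$, $\alpha$ increases with $s$, and $\alpha\le s$ if and only if $s\ge\gamma^*L$.*

*(ii) $\Phi((1-\delta)\alpha+b)\le(1-\delta)L+b/2$ for $\delta\in[0,1]$ and $b\ge0$.*

*(iii) For integers $q\ge1$ and $u\ge0$, $\ \mathbb P\big(\chi_{qs}\ge\sqrt{q(s+\alpha)}+u\big)\le e^{-qL-u^2/2}$.*

The lemma suggests the threshold. For an inactive group, $n\|P_iy\|^2/\|y\|^2$ is close to a $\chi^2_s$ variable, so the largest $T$ of these values lie near $s+\alpha$. For an active group of average strength the same statistic is close to $s+n/T$. The two separate when $n>T\alpha$.

The algorithm needs such estimates for all its residuals at once. Fix $S\supseteq\mathcal A^\dagger$ with $|S|=T$. For $B\subseteq S$, let $\Pi_B$ project onto the orthogonal complement of the range of $Z_B$, and put
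$$r_B=\Pi_BZv,\qquad E_B=\|v_{S\setminus B}\|^2,\qquad \omega_B=1-|B|s/n .$$

**Lemma 2.** *Let $\delta\in(0,1]$, and let $\tau>0$ be sufficiently small in terms of $\delta$. Suppose $n\ge(1+\delta)n^*$ and $\min\{T,n/T\}\ge\tau^{-3}$. With probability at least $1-e^{-cn}$, where $c=c(\delta,\tau)>0$, the following hold for all $B\subseteq S$, all $J\subseteq S\setminus B$, and all $F\subseteq S^c$ with $|F|\le2\tau T$. The constants in $O(\cdot)$ depend only on $\delta$.*

*(a) The singular values of every $Z_i$ are $1+O(\sqrt\tau)$, and those of $Z_{S\cup F}$ lie in $[\delta/8,3]$. Moreover $\|Z_F^t\Pi_BZ_F-\omega_BI\|=O(\sqrt\tau)$.*

*(b) $\|r_B\|^2=(1+O(\tau))\,\omega_BE_B$.*

*(c) $\|Z_J^tr_B\|^2=\omega_B^2\|v_J\|^2+\omega_BE_B|J|s/n+O(\tau)E_B$.*

*(d) $\|Z_F^tr_B\|\le\|r_B\|\big(\sqrt{|F|(s+\alpha)/n}+\tau\big)$.*

## III. Limits of Stable Recovery

### A. Recovery without computational constraints

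We first record the benchmark set by exhaustive search; see Appendix B for the proof.

**Proposition 3.** *(i) If $n<Ts$, no algorithm is $C$-stable for any $C$.*

*(ii) If $n\ge Ts+\delta T(s+L+1)$ with $\delta>0$, then minimizing $\|x\|_{\ell^0(\ell^2)}$ subject to $\|\Psi x-y\|\le\epsilon$ is $C(\delta)$-stable.*

So the statistical threshold is $Ts$ whenever $s$ is at least a constant multiple of $L$ and $L\to\infty$. It remains to show hardness for $s<\gamma^*L$ and $n<T\alpha$.

### B. A hard distribution and its representation

In the rest of this section and in Appendices C–E, we take $\Sigma_i=I$ and multiply $Z$, $y$ and $\eta$ by $\sqrt n$. The entries of $Z$ are then standard normal.

Let $M=\lfloor N/T\rfloor$ and form $T$ disjoint *sections* of $M$ groups each. Leftover groups are inactive. In section $t$, choose a uniform group $i_t$ and a uniform unit vector $w_t\in\mathbb R^s$. Let $e_t\in\mathbb R^p$ equal $w_t$ on group $i_t$ and zero elsewhere. For $\sigma\in(0,1)$ and $\beta=1-\sigma^2$, set
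$$v=\sqrt{\beta/T}\,\sum_te_t,\qquad y=Zv+\eta,\qquad\eta\sim\mathcal N(0,\sigma^2I_n).$$
Denote the law of $(Z,y,v)$ by $\mathcal D_\sigma$.

We compare $\mathcal D_\sigma$ with **negatively spiked sparse PCA**, written $\mathrm{NS}(m,T,K,\sigma)$. Here $j_1,\dots,j_T$ are independent and uniform in $\{1,\dots,K\}$, and $\xi\in\{0,1\}^{TK}$ has entries $\xi_{tj}=\mathbf 1\{j=j_t\}$. One observes a matrix $X$ with $m$ independent rows of law
$$\mathcal N\big(0,\ I_{TK}-\beta\,\xi\xi^t/T\big),$$
and the task is to find the $j_t$. The known efficient methods need $m$ to be roughly $\min\{TK,T^2\}$.

The following exact representation is the key to both lower bounds. It says that below the threshold, the regression problem still contains a choice among $K$ equally likely candidates in almost every section. The proof is in Appendix C.

**Proposition 4.** *For $\delta\in(0,\frac12]$ there is $\kappa\in(0,\frac1{40}]$ with the following property. Let $L$ be large, $s\le7L$, $2\le n\le(1-\delta)T\alpha$, $\sigma\ge M^{-\kappa}$ and $K=\lfloor M^\kappa\rfloor$. Let $(X,\xi)$ follow $\mathrm{NS}(n-1,T,K,\sigma)$.*

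*Independently of $(X,\xi)$, one can draw $y\in\mathbb R^n$, $z\in\mathbb R^p$ and unit vectors $e_{tj}\in\mathbb R^p$ ($t\le T$, $j\le K$), each supported on one group of section $t$, such that the following hold.*

*(i) Call section $t$ bad if two of its vectors $e_{tj}$ lie in the same group, and good otherwise. Each section is bad with probability at most $1/K$.*

*(ii) Let $H$ consist of all $(t,j)$ with $t$ good and all $(t,j_t)$ with $t$ bad. Let $U$ have the orthonormal columns $e_{tj}$, $(t,j)\in H$, and let $X_H$ be the corresponding columns of $X$. Let the rows of $O$ be an orthonormal basis of $y^\perp$, and let $G$ be an independent standard Gaussian $(n-1)\times p$ matrix. Put*
$$Z=\frac{yz^t}{\|y\|}+O^t\big(X_HU^t+G(I-UU^t)\big),\qquad v=\sqrt{\beta/T}\,\sum_te_{tj_t}. \tag{4}$$
*Then $(Z,y,v)$ has law $\mathcal D_\sigma$.*

*(iii) With probability $1-o(1)$, the draw takes time $N^{O(1)}$.*

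By Lemma 1(i), $s\le 7L$ implies $\alpha\le7L$. So the PCA instance has only $O(TL)$ samples. When $T$ and $M$ are powers of $N$, this is a polynomial factor below $\min\{TK,T^2\}$. For this reason a coarse hardness statement for PCA yields a sharp constant for regression.

### C. Polynomial estimators

An *estimator of degree $D$* is a map $f(Z,y)\in\mathbb R^p$ whose coordinates are polynomials of degree at most $D$ in $Z$, with coefficients that are arbitrary measurable functions of $y$ and $Z^ty$. This class contains all polynomials of degree $D$ in $(Z,y)$ and all thresholding rules applied to $Z^ty$. The next theorem is unconditional; see Appendix D.

**Theorem 5.** *Fix $\delta,\theta\in(0,\frac12]$. There is $c>0$ such that the following holds as $N\to\infty$. If $N^\theta\le T\le N^{1-\theta}$, $s\le7L$, $2\le n\le(1-\delta)T\alpha$ and $N^{-c}\le\sigma<1$, then every estimator $f$ of degree at most $N^c$ satisfies*
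$$\mathbb E_{\mathcal D_\sigma}\|f-v\|^2\ge(1-o(1))\,\|v\|^2 .$$

### D. General algorithms

The representation also gives a reduction; see Appendix E.

**Theorem 6.** *Fix $\delta,\theta\in(0,\frac12]$ and $C\ge1$, and put $\sigma=1/(20C)$. Let $N\to\infty$ with $N^\theta\le T\le N^{1-\theta}$, $s\le7L$ and $n=\lfloor(1-\delta)T\alpha\rfloor$, and let $K$ be as in Proposition 4. Suppose some $C$-stable algorithm runs in time $\mathcal T$. Then more than half of the $j_t$ in $\mathrm{NS}(n-1,T,K,\sigma)$ can be found with probability $\frac23-o(1)$, in time*
$$\big(\mathcal T+N^{O(1)}\big)\exp\big(T\ln K/\sqrt K\big).$$

**Assumption 3.1.** *Fix $\sigma\in(0,1)$, $A>1$ and $\varepsilon>0$. If $T\to\infty$, $T^{1/A}\le K\le T^A$ and $m\le AT\ln T$, then no algorithm with running time $\exp(T^{1-\varepsilon})$ finds more than half of the $j_t$ in $\mathrm{NS}(m,T,K,\sigma)$ with probability at least $\frac12$.*

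**Remark 3.1.** This assumption is a conjecture. It is the recovery version, for a nonnegative spike with one entry per section, of the prediction in [13], [14] for spikes with random signs. There the predicted running time below the spectral threshold is exponential in $T^2/m$, up to logarithmic factors. We do not derive our version from theirs. Lemma 9 in Appendix D gives low-degree evidence for it directly.

**Corollary 7.** *Under Assumption 3.1, in the regime of Theorem 6, no algorithm with running time $\exp(T^{1-\varepsilon})$ is $C$-stable for any $n\le(1-\delta)T\alpha$.*

Indeed, surplus measurements can be discarded, and $K$ lies between two fixed positive powers of $T$.

## IV. Monotone Primal-Dual Active Set Algorithm

### A. The algorithm

GPDASC uses the transformed dual variable $\bar d_{G_i}=(\Psi_{G_i}^t\Psi_{G_i})^{-1/2}\Psi_{G_i}^tr$, where $r$ is the residual. Its norm equals $\|P_ir\|$. A group enters the active set when this norm exceeds $\sqrt{2\lambda}$, and leaves when $\|\Psi_{G_i}x_{G_i}\|\le\sqrt{2\lambda}$.

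We keep the entry rule, take one inner step for each $\lambda$, and postpone all deletions to the end. The motivation is that the dual statistic of an active group contains a term of size $s$ caused by the other missing groups. This term helps the group to enter but disappears after refitting, so immediate deletion can undo a correct selection.

**Algorithm 1** (parameters $\rho,\tau\in(0,1)$ and $C>0$)

1. Set $k=0$, $\mathcal A_0=\emptyset$, $x^0=0$, $r_0=y$ and $\lambda_0=\frac12\|y\|^2$.
2. While $\|r_k\|>\epsilon/\tau$:
   - set $\lambda_{k+1}=\rho\lambda_k$ and $\mathcal A_{k+1}=\mathcal A_k\cup\{i:\|P_ir_k\|>\sqrt{2\lambda_{k+1}}\}$;
   - let $x^{k+1}$ be the least-squares solution on $\mathcal A_{k+1}$;
   - set $r_{k+1}=y-\Psi x^{k+1}$ and increase $k$ by one.
3. Return $\hat x=x^k$. Return also the least-squares solution $\tilde x$ on $\{i:\|\Psi_{G_i}\hat x_{G_i}\|>2C\epsilon\}$.

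### B. Convergence analysis

**Theorem 8.** *For $\delta\in(0,1]$ let $\rho=1-\delta/10$. There are $\tau,c,C>0$, depending only on $\delta$, such that the following holds. Suppose*
$$n\ge(1+\delta)n^*\qquad\text{and}\qquad\min\{T,n/T\}\ge\tau^{-3},$$
*and fix a signal with at most $T$ active groups. With probability at least $1-e^{-cn}$, simultaneously for all $\epsilon\ge0$ and all $\|\eta\|\le\epsilon$:*

*(i) Algorithm 1 stops after finitely many steps, with $|\mathcal A_k|\le(1+\tau)T$;*

*(ii) $\|\hat v-v\|\le C\epsilon$;*

*(iii) if $\min_{i\in\mathcal A^\dagger}\|v_i\|>6C\epsilon$, then $\tilde x=x^o$.*

There is no restriction on the dynamic range or on the $\Sigma_i$, and the noise may depend on $\Psi$. The condition on $n/T$ is automatic when $s+L$ is large. In particular, the theorem also covers fixed $T/N$ with large constant $s$.

We sketch the idea here and give the proof in Appendix F. An active group that fails to enter must have a small statistic, and that statistic includes the interference from all other missing groups. This yields the invariant
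$$\|r_k\|^2\le(1+\delta/8)\,2\lambda_k\,\frac{n}{s+n/T}.$$
Inactive groups enter in large numbers only when $\|r_k\|^2$ approaches $2\lambda_{k+1}n/(s+\alpha)$. Since $n/T>\alpha$, there is room to decrease $\lambda$. The other condition, $n/T>s$, ensures that each refit uses fewer dimensions per group than are available.

### C. Computational complexity

The projections $P_i$ cost $O(nps)$ operations. The residual changes only when the active set grows, which happens at most $2T$ times. Values of $\lambda$ at which no group enters can be skipped. With an updated QR factorization, the total cost is $O\big(np(s+T)+n(Ts)^2\big)$, independently of the dynamic range.

## V. Conclusions

For Gaussian designs, a monotone active set method achieves stable group sparse recovery at $n^*=T\max\{s,\alpha\}$. For $s\ge\gamma^*\ln(N/T)$ this is optimal among all estimators. For smaller groups, estimators of degree $N^c$ fail below $n^*$, and so do all efficient algorithms if Assumption 3.1 holds.

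Two questions remain open. The first is whether Assumption 3.1 follows from a classical hypothesis such as planted clique. The second concerns exactly noiseless data. Our computational lower bounds use a small amount of noise, and without it lattice methods can exploit discrete signals [23].

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The function $\Phi$ is increasing and convex, with $\Phi(0)=0$ and $\Phi'<\frac12$. It decreases as $s$ increases, and $\Phi(s)=s/\gamma^*$. This gives (i) and (ii).

For $x^2\ge k$, the Chernoff bound is $\mathbb P(\chi_k\ge x)\le e^{-\Lambda(x)}$ with $\Lambda(x)=\frac12\big(x^2-k-k\ln(x^2/k)\big)$. On this range $\Lambda'\ge0$ and $\Lambda''\ge1$, so $\Lambda(x+u)\ge\Lambda(x)+u^2/2$. For $k=qs$ and $x^2=q(s+\alpha)$ we have $\Lambda(x)=qL$. This gives (iii). ∎

*Proof of Lemma 2.* We have $\omega_B\ge\delta/2$, $2TL\le n$, $T\le\tau^3n$, and
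$$\sum_q\binom Nqe^{-qL}=(1+T/N)^N\le e^T. \tag{5}$$
Hence there are at most $e^{2\tau TL+T}\le e^{\tau n+T}$ sets of at most $2\tau T$ groups.

(a) Consider a $k\times l$ matrix with $k\ge l$ and independent $\mathcal N(0,1/n)$ entries. Its singular values lie within $\sqrt{l/n}+u$ of $\sqrt{k/n}$, except with probability $2e^{-nu^2/2}$ [24]. Apply this with $u=\sqrt{8\tau}$ to each $Z_i$, to $Z_{S\cup F}$, and, conditionally on $Z_B$, to $\Pi_BZ_F$. Their values of $l/n$ are at most $1/T$, $(1+2\tau)/(1+\delta)$ and $2\tau$. There are $O(e^{2\tau n})$ matrices in all, so a union bound applies.

(b) If $E_B=0$, then (b)–(d) are trivial. Otherwise $n\|r_B\|^2/E_B$ is $\chi^2$ with $n\omega_B$ degrees of freedom. So (b) fails for a given $B$ with probability at most $2e^{-c'\tau^2n}$, where $c'=c'(\delta)$.

(c) Put $v'=v_{S\setminus B}$. Given $Z_B$, the restriction of the Gaussian matrix $\Pi_BZ_{S\setminus B}$ to $(v')^\perp$ is independent of $r_B$. Therefore
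$$Z_{S\setminus B}^tr_B=\frac{\|r_B\|^2}{E_B}v'+\|r_B\|\Big(g-\frac{\langle g,v'\rangle}{E_B}v'\Big),\qquad g\sim\mathcal N(0,I/n).$$
Except with probability $6e^{-c'\tau^2n}$, we have $\big|\|g_J\|^2-|J|s/n\big|\le\tau$, and both $|\langle g,v'\rangle|$ and $|\langle g_J,v_J\rangle|$ are at most $\tau\sqrt{E_B}$. Expanding the squared norm on $J$ and using (b) gives (c). There are $3^T$ pairs $(B,J)$ and $T\le\tau^3n$, so a union bound applies to (b) and (c).

(d) The matrix $Z_F$ is independent of $r_B$, so $\sqrt n\|Z_F^tr_B\|/\|r_B\|$ has the law of $\chi_{|F|s}$. By Lemma 1(iii) with $u=\tau\sqrt n$ and by (5), the total failure probability is at most $2^Te^Te^{-\tau^2n/2}$. ∎

### B. Proof of Proposition 3

(i) Take $\epsilon=0$ and a standard Gaussian $v$ on $T$ fixed groups. Given $(Z,y)$, the law of $v$ has no atoms. So exact recovery has probability zero.

(ii) Put $k=n-Ts$. Then $k\ge\delta n/(1+\delta)$ and $\ln\binom NT\le T(L+1)\le k/\delta$. For a set $\mathcal A$ of $T$ groups, consider the $n\times(Ts+1)$ Gaussian matrix
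$$\big[Z_{\mathcal A},\ Z_{\mathcal A^c}v_{\mathcal A^c}/\|v_{\mathcal A^c}\|\big].$$
If $v_{\mathcal A^c}=0$, take an independent Gaussian last column instead. Its least singular value is below $u$ with probability at most $(enu/k)^k$ [25, Prop. A.3].

For a small $u=u(\delta)$, all these matrices have least singular value at least $u$, with probability at least $1-e^{-2k}$. Then $\|Z(v'-v)\|\ge u\|v'-v\|$ for every $v'$ with at most $T$ active groups. The minimizer is such a vector and satisfies $\|Z(\hat v-v)\|\le2\epsilon$. ∎

### C. Proof of Proposition 4

**Step 1: side information that makes the posterior a product.** Start from $\mathcal D_\sigma$ and split the noise among the sections. With independent standard Gaussian $\eta_t\in\mathbb R^n$, write
$$y=T^{-1/2}\sum_ty_t,\qquad y_t=\sqrt\beta\,Ze_t+\sigma\eta_t .$$
Put $\hat y=y/\|y\|$, $c_t=\langle y_t,\hat y\rangle$, $z=Z^t\hat y$ and $Z'=OZ$. Then $Z=\hat yz^t+O^tZ'$.

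Condition on the signal, and let $V=[e_1,\dots,e_T]$. The matrix $Y=[y_1,\dots,y_T]$ is standard Gaussian, so it is independent of the signal. Gaussian conditioning gives
$$Z=\sqrt\beta\,YV^t+R,\qquad Y=y\mathbf 1^t/\sqrt T+Y_0 .$$
Here $y$, $Y_0$ and $R$ are independent. The rows of $R$ are independent $\mathcal N(0,I-\beta VV^t)$, and those of $Y_0$ are independent $\mathcal N(0,I-\mathbf 1\mathbf 1^t/T)$. Given $y$, the four arrays $Y_0^t\hat y$, $OY_0$, $R^t\hat y$ and $OR$ are independent, and
$$c=\frac{\|y\|}{\sqrt T}\mathbf 1+Y_0^t\hat y,\qquad z=\sqrt\beta\,Vc+R^t\hat y,\qquad Z'=\sqrt\beta\,OY_0V^t+OR. \tag{6}$$
This has two consequences.

* Given $(y,c)$ and the signal, the blocks $z_i$ are independent. They are standard Gaussian, except that $z_{i_t}\sim\mathcal N(\sqrt\beta c_tw_t,\ I-\beta w_tw_t^t)$.
* Given $(y,c,z)$ and the signal, the rows of $Z'$ are independent $\mathcal N(0,I-vv^t)$.

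For a scalar $c$, the density of $\mathcal N(\sqrt\beta cw,I-\beta ww^t)$ with respect to $\mathcal N(0,I_s)$ is
$$\psi_{c,w}(x)=\frac1\sigma\exp\Big(\frac{c^2}2-\frac{(c-\sqrt\beta\langle x,w\rangle)^2}{2\sigma^2}\Big). \tag{7}$$
So given $(y,c,z)$, the pairs $(i_t,w_t)$ are independent. Their laws $\nu_t$ have density proportional to $\psi_{c_t,w}(z_i)$ with respect to the prior.

**Step 2: the representation.** Draw $(y,c,z)$ from its marginal law. For each $t$, draw $K$ independent candidates from $\nu_t$, and let $e_{t1},\dots,e_{tK}$ be the corresponding unit vectors. The indices $j_t$ are independent of this draw. Hence $(y,c,z)$ and $(e_{tj_t})_t$ have the joint law of Step 1.

Given the draw and $\xi$, the rows of $X_HU^t+G(I-UU^t)$ are independent centered Gaussians with covariance
$$U(I-\beta\xi_H\xi_H^t/T)U^t+I-UU^t=I-vv^t .$$
This is the conditional law of $Z'$, which proves (ii).

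**Step 3: collisions are rare.** Let $\pi$ be the probability that two given candidates of section $t$ lie in the same group. Since the true pair is also a draw from $\nu_t$, we have $\pi=\mathbb E\,\nu_t(i_t)$, where $\nu_t(i)$ is the posterior mass of group $i$.

Let $\psi_c=\mathbb E_w\psi_{c,w}$. Suppose $\psi_c(x)\le\Gamma$ on a set $\mathcal E$ of pairs $(c,x)$. Write $\mathbb E_0$ for the expectation in which the blocks of the section are standard Gaussian and independent of $c_t$. Then
$$\pi\le\mathbb P\big((c_t,z_{i_t})\notin\mathcal E\big)+\frac1M\sum_i\mathbb E_0\big[\psi_{c_t}(z_i)\mathbf 1_{\mathcal E}(c_t,z_i)\nu_t(i)\big]\le\mathbb P\big((c_t,z_{i_t})\notin\mathcal E\big)+\frac\Gamma M. \tag{8}$$

Put $\zeta=\delta/10$, $b=\beta n/T+\zeta L\le8L$ and $\mu=\sqrt\beta|c|$. Take
$$\mathcal E=\{\,b-2\zeta L\le\mu^2\le b,\ \ \|x\|^2\le s+b+\zeta L\,\}.$$
By (6), $c_t-\sqrt{n/T}$ has sub-Gaussian tails with an absolute constant. Given $c_t$, the variable $\|z_{i_t}\|^2$ is distributed as $(\mu+\sigma g)^2+\chi^2_{s-1}$, with $g$ standard normal. Since $s$ and $n/T$ are at most $7L$, the first term in (8) is $O(e^{-c_1L})$ for some $c_1=c_1(\delta)>0$.

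It remains to find $\Gamma$. Let $\Theta(r)=\mathbb E_we^{r\langle x,w\rangle}$, which increases on $r\ge0$. The density of $\mathcal N(\mu,\sigma^2)$ is at most $1/\sigma$ times that of $\mathcal N(\mu,1)$, so
$$\psi_c(x)\le\sigma^{-1}e^{-\mu^2/2}\Theta(\mu).$$
For $u\sim\mathcal N(0,(b/s)I_s)$ and $(c,x)\in\mathcal E$, a Gaussian integral gives
$$\mathbb E\big[e^{-\|u\|^2/2}\Theta(\|u\|)\big]=\Big(1+\frac bs\Big)^{-s/2}\exp\Big(\frac{b\|x\|^2}{2(s+b)}\Big)\le e^{\Phi(b)+\zeta L/2}.$$
The event $b\le\|u\|^2\le b+\zeta L$ has probability at least
$$p_0=\inf_s\mathbb P(1\le\chi_s^2/s\le1+\zeta/8)>0.$$
Restricting to this event shows that the expectation is at least $p_0e^{-3\zeta L/2}e^{-\mu^2/2}\Theta(\mu)$. By Lemma 1(ii) we may therefore take
$$\Gamma=\frac{e^{\Phi(b)+2\zeta L}}{\sigma p_0}\le\frac{e^{(1-3\delta/4)L}}{\sigma p_0}.$$

Choose $\kappa=\min\{c_1/4,\ \delta/10,\ 1/40\}$. Then (8) gives $\pi\le M^{-3\kappa}$ for large $L$. A section is bad with probability at most $K^2\pi\le1/K$, which proves (i).

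**Step 4: running time.** The triple $(y,c,z)$ is drawn by simulating Step 1 and discarding the signal. To sample $\nu_t$, draw $(i,w)$ from the prior and accept it with probability $\exp\big(-(c_t-\sqrt\beta\langle z_i,w\rangle)^2/(2\sigma^2)\big)$.

By (7), the acceptance rate is $\sigma e^{-c_t^2/2}\bar\psi_t$, where $\bar\psi_t=M^{-1}\sum_i\psi_{c_t}(z_i)$. This is the likelihood ratio of the section against pure noise, so $\mathbb P(\bar\psi_t\le N^{-2})\le N^{-2}$. Also $\max_tc_t^2=O(\ln N)$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, all acceptance rates are $N^{-O(1)}$, which proves (iii). ∎

### D. Proof of Theorem 5

We use the following result of Schramm and Wein [22, Thm. 2.2]. Suppose one observes $X'+W$, where $W$ is standard Gaussian and independent of the pair $(x,X')$, and $x$ is a scalar. Define numbers $\varkappa_\gamma$, indexed by multi-indices $\gamma$, through the formal power series
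$$\mathcal F(A)=\frac{\mathbb E[xe^{\langle A,X'\rangle}]}{\mathbb E[e^{\langle A,X'\rangle}]}=\sum_\gamma\varkappa_\gamma\frac{A^\gamma}{\gamma!}.$$
These are the joint cumulants of $x$ with entries of $X'$. Then every polynomial $f$ of degree at most $D$ in the observation satisfies
$$\mathbb E(f-x)^2\ge\mathbb Ex^2-\sum_{|\gamma|\le D}\varkappa_\gamma^2/\gamma! . \tag{9}$$

**Lemma 9.** *In $\mathrm{NS}(m,T,K,\sigma)$, fix the values $j_t$ in $T_0$ sections, and call the other sections and their coordinates free. Suppose*
$$\vartheta:=\sigma^{-4}(D+1)^{11}(m+D)(1+T_0+T/K)/T^2\le\tfrac12 .$$
*Then for every free coordinate $x=\xi_{tj}$ and every polynomial $f$ of degree at most $D$,*
$$\mathbb E(f(X)-x)^2\ge1/K-2/K^2 .$$

*Proof.* Put $b=\beta/\sigma^2$. We can write $X/\sigma=X'+W$, with $X'=\sqrt b\,G(I-\xi\xi^t/T)$ and $G$ standard Gaussian. Integrating out $G$ gives
$$\mathcal F(A)=\frac{\mathbb E[x\,e^{-b\|A\xi\|^2/(2T)}]}{\mathbb E[e^{-b\|A\xi\|^2/(2T)}]}=\sum_{k\ge0}\mathcal F_k(A),$$
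where
$$\mathcal F_k(A)=\frac1{k!}\Big(\frac{-b}{2T}\Big)^k\sum_Ic_I\prod_{l=1}^kA_{I_{2l-1}}^tA_{I_{2l}} .$$
Here $I$ ranges over $2k$-tuples of coordinates, and $A_a$ is column $a$ of $A$. The number $c_I$ is the joint cumulant of the $k+1$ variables $x,\ \xi_{I_1}\xi_{I_2},\dots,\xi_{I_{2k-1}}\xi_{I_{2k}}$. In particular $\mathcal F_0=1/K$.

Let $A$ have independent standard complex Gaussian entries. The monomials $A^\gamma$ are then orthogonal with squared norms $\gamma!$, so
$$\sum_{|\gamma|=2k}\varkappa_\gamma^2/\gamma!=\mathbb E|\mathcal F_k(A)|^2.$$
By Wick's formula,
$$\mathbb E\Big|\sum_Ic_I\prod_lA_{I_{2l-1}}^tA_{I_{2l}}\Big|^2=\sum_{\pi\in S_{2k}}w(\pi)\sum_Ic_Ic_{I\circ\pi}\le\sum_{\pi}w(\pi)\sum_Ic_I^2 ,$$
where $w(\pi)\ge0$ counts the assignments of row indices compatible with $\pi$. The case of a single column $a\in\mathbb C^m$ shows that
$$\sum_\pi w(\pi)=\mathbb E|a^ta|^{2k}=2^kk!\,m(m+2)\cdots(m+2k-2).$$
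The last equality follows by expanding $\mathbb E|e^{u\,a^ta}|^2=(1-4u^2)^{-m/2}$ in $u$. Thus, for $2\le2k\le D$,
$$\mathbb E|\mathcal F_k|^2\le\big(b^2(m+D)/T^2\big)^k\sum_Ic_I^2 . \tag{10}$$

Suppose that $x$ and $I$ together involve $d$ distinct free coordinates in $h$ distinct sections, and that $e$ of the $k$ pairs contain a fixed coordinate. In the expansion of $c_I$ over set partitions, every product of moments is at most $K^{-d}$. Hence $|c_I|\le(k+1)^{k+1}K^{-d}$.

A joint cumulant vanishes if its variables split into two independent families. So $c_I\ne0$ requires three things:

* every fixed coordinate in $I$ has value $1$;
* every pair contains a free coordinate;
* the pairs with two free coordinates connect all $h$ sections, so that $h-1\le k-e$.

The number of such tuples with given $(d,h,e)$ is at most $T^{h-1}(hK)^{d-1}T_0^e(2k+1)^{2k}$. Since $h\le d\le2k+1$, summing over $(d,h,e)$ gives
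$$\sum_Ic_I^2\le K^{-2}(2k+1)^{6k+5}(1+T_0+T/K)^k .$$
With (10), this yields $\mathbb E|\mathcal F_k|^2\le K^{-2}\vartheta^k$. Now apply (9) with $\mathbb Ex^2=1/K$. ∎

*Proof of Theorem 5.* Represent $\mathcal D_\sigma$ by (4). By Markov's inequality, with probability at least $1-K^{-1/2}$ the number $T_0$ of bad sections is at most $T/\sqrt K$.

On this event, condition on $y$, $z$, the candidates, $G$, and the $j_t$ of the bad sections. Then $y$ and $Z^ty=\|y\|z$ are fixed, and $Z$ is an affine function of $X$. So each $\langle f,e_{tj}\rangle$ is a polynomial of degree at most $D=\lfloor N^c\rfloor$ in $X$.

Since $m\le7TL$, we have $\vartheta=O\big(\sigma^{-4}D^{11}L(T^{-1}+K^{-1/2})\big)$. This tends to zero if $c$ is small enough. The candidates of the good sections are orthonormal, and $\langle v,e_{tj}\rangle=\sqrt{\beta/T}\,\xi_{tj}$ for them. By Bessel's inequality and Lemma 9, the conditional mean of $\|f-v\|^2$ is at least
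$$\frac\beta T(T-T_0)K\Big(\frac1K-\frac2{K^2}\Big)=(1-o(1))\beta .$$
Since $\|v\|^2=\beta$, the theorem follows. ∎

### E. Proof of Theorem 6

Given $X$, make the draw of Proposition 4. Abort if it exceeds the polynomial time bound or produces more than $T/\sqrt K$ bad sections. This has probability $o(1)$.

Otherwise, run through all guesses of the $j_t$ in the bad sections. There are at most $\exp(T\ln K/\sqrt K)$ of them. For each guess:

1. Form $Z$ by (4), and run the stable algorithm for time $\mathcal T$ with noise bound $2\sigma\sqrt n$ in the present scaling.
2. In each good section, choose the $j$ that maximizes $\langle\hat v,e_{tj}\rangle$.
3. Combine these choices with the guess into a vector $\hat\xi$.

Output the $\hat\xi$ with the smallest $\|X\hat\xi\|$.

For the correct guess, $(Z,y,v)$ has law $\mathcal D_\sigma$. So with probability $\frac23-o(1)$ we have $\|\hat v-v\|\le2C\sigma=\frac1{10}$. Each wrong section contributes at least $\beta/(2T)$ to $\|\hat v-v\|^2$. Hence this $\hat\xi$ has overlap $q=\langle\hat\xi,\xi\rangle/T\ge39/40$, and so $1-\beta q^2\le\frac1{10}$.

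Let $m=n-1$. Given $\xi$, for any fixed $\hat\xi$ with overlap $q$, the variable $\|X\hat\xi\|^2/T$ is $1-\beta q^2$ times a $\chi^2_m$ variable. There are $K^T$ possible vectors $\hat\xi$. All the corresponding $\chi_m^2$ variables lie in $[m/2,2m]$, except with probability $2K^Te^{-m/16}$. This is $o(1)$, because $m\ge TL-2$ and $\ln K\le L/40$.

On this event the correct guess gives $\|X\hat\xi\|^2/T\le m/5$, while every vector with $q\le\frac12$ gives at least $3m/8$. So the output has overlap greater than $\frac12$. ∎

### F. Proof of Theorem 8

We work on the event of Lemma 2. Constants in $O(\cdot)$ and $\asymp$ depend only on $\delta$, and $\tau$ is chosen small in terms of them. Put
$$a=n/T,\qquad h_k=\sqrt{2\lambda_k},\qquad E_k=E_{\mathcal A_k\cap S}.$$
We prove by induction that every iterate satisfies
$$|\mathcal A_k\setminus S|\le\tau T,\qquad \|r_k\|^2\le(1+\delta/8)\,h_k^2\,\frac n{a+s}. \tag{11}$$
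This holds for $k=0$, since $h_0=\|y\|$ and $n/(a+s)\ge T/2\ge1$.

Assume (11) up to index $k$, and assume that the algorithm has not stopped, so $\epsilon<\tau\|r_k\|$. Write
$$B=\mathcal A_k\cap S,\quad F=\mathcal A_k\setminus S,\quad r=r_k,\quad h=h_{k+1},\quad \omega=\omega_B.$$

**Step 1: the effect of noise and of false groups.** Let $Q$ project onto the range of $\Pi_BZ_F$. Then
$$r=r_B-Qr_B+(\Pi_B-Q)\eta,\qquad Qr_B=\Pi_BZ_Fw,\qquad w=(Z_F^t\Pi_BZ_F)^{-1}Z_F^tr_B. \tag{12}$$
Since $|F|(s+\alpha)/n\le2\tau$, parts (a) and (d) of Lemma 2 give $\|w\|=O(\sqrt\tau)\|r_B\|$. With $\|\eta\|\le\tau\|r\|$ and part (b), we obtain
$$\|r-r_B\|=O(\sqrt\tau)\|r\|,\qquad \|r\|^2=(1+O(\sqrt\tau))\,\omega E_k\asymp E_k. \tag{13}$$

**Step 2: few false groups enter.** We have $a+s\ge(1+\delta/2)(s+\alpha)$ and $\rho^{-1}\le1+\delta/8$. So (11) implies
$$\|r\|^2\,\frac{s+\alpha}n\le\frac{1+\delta/3}{1+\delta/2}\,h^2. \tag{14}$$

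Let $F'$ be any set of $q\le\tau T$ groups outside $S$ that enter at this step. Applying part (a) to $F\cup F'$ gives $\|Z_{F'}^t\Pi_BZ_F\|=O(\sqrt\tau)$. Hence $\|Z_{F'}^tQr_B\|=O(\tau)\|r\|$. By the entry rule, (12), (13) and part (d),
$$(1-O(\sqrt\tau))\sqrt q\,h\le\|Z_{F'}^tr\|\le(1+O(\sqrt\tau))\|r\|\sqrt{q(s+\alpha)/n}+O(\tau)\|r\| .$$
By (14), the first term on the right can be absorbed into the left side. So $q=O(\tau^2)\|r\|^2/h^2$, which is $O(\tau^2)T$ by (11).

This excludes $q=\lfloor\tau T\rfloor$. The bound therefore applies to the whole set of entering groups outside $S$:
$$|\mathcal A_{k+1}\setminus S|-|\mathcal A_k\setminus S|=O(\tau^2)\,E_k/h_k^2. \tag{15}$$

**Step 3: the residual decreases.** Let $J=S\setminus\mathcal A_{k+1}$. Every $i\in J$ has $\|P_ir\|\le h$. By parts (a) and (c) and by (13), every $J'\subseteq J$ satisfies
$$\omega^2\|v_{J'}\|^2+\|r\|^2\,\frac{|J'|s}n\le(1+O(\sqrt\tau))\,|J'|h^2+O(\sqrt\tau)\|r\|^2. \tag{16}$$

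We have $\|r_{k+1}\|\le\|r_{S\setminus J}\|+\epsilon$ and $\omega_{S\setminus J}\le\omega$. So part (b) gives
$$\|r_{k+1}\|^2\le\omega\|v_J\|^2+O(\tau)\|r\|^2.$$
Also $\|r_{k+1}\|\le\|r\|$, because no group is deleted. Using both bounds in (16) with $J'=J$ gives
$$\Big(\omega+\frac{|J|s}n\Big)\|r_{k+1}\|^2\le(1+O(\sqrt\tau))\,|J|h^2+O(\sqrt\tau)\|r\|^2 .$$

Since $a\ge s$, we have $n\omega=Ta-|B|s\ge|J|a$. Therefore
$$\frac{|J|}{\omega+|J|s/n}\le\frac n{a+s}.$$
Moreover $\omega\ge\delta/2$, and $\|r\|^2=O(1)\,h^2n/(a+s)$ by (11). It follows that $\|r_{k+1}\|^2\le(1+O(\sqrt\tau))\,h^2n/(a+s)$. For small $\tau$ this is the second half of (11) at index $k+1$.

**Step 4: false groups do not accumulate.** Apply (16) to $J'=\{i\in J:\|v_i\|>4h/\delta\}$. For this set $\omega^2\|v_{J'}\|^2\ge4|J'|h^2$, so $\|v_{J'}\|^2=O(\sqrt\tau)E_k\le E_k/4$.

The same bound holds at all earlier steps. Since $\rho\ge\frac12$, for $j\le k$ we get
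$$\frac{E_{j+1}}{h_{j+1}^2}\le\frac12\,\frac{E_j}{h_j^2}+\sum_{i\in S}\frac{\|v_i\|^2}{h_{j+1}^2}\,\mathbf 1\{\|v_i\|\le4h_{j+1}/\delta\}.$$
For each $i$, the terms in the last sum form a geometric sequence in $j$, with total at most $16\delta^{-2}/(1-\rho)$. Also $E_0/h_0^2=O(1)$ by (13). Hence $\sum_{j\le k}E_j/h_j^2=O(T)$.

Summing (15) gives $|\mathcal A_{k+1}\setminus S|=O(\tau^2)T\le\tau T$. This completes the induction.

**Step 5: conclusion.** While the algorithm runs, (13) shows that $E_k>0$. So $\|r_k\|^2$ stays above a constant multiple of $\min_{i\in\mathcal A^\dagger}\|v_i\|^2$. But (11) gives $\|r_k\|^2\le2Th_k^2\to0$. The algorithm must therefore stop, and (11) gives (i).

At termination, $\|Z(\hat v-v)\|\le(1+1/\tau)\epsilon$, and $\hat v-v$ is supported on $S\cup\mathcal A_k$. Part (a) gives (ii) with $C=8(1+1/\tau)/\delta$.

Finally, the singular values of each $Z_i$ lie in $[\frac12,2]$. So $\|Z_i\hat v_i\|\le2C\epsilon$ for $i\notin\mathcal A^\dagger$. Under the hypothesis of (iii), $\|Z_i\hat v_i\|\ge\frac12(\|v_i\|-C\epsilon)>2C\epsilon$ for $i\in\mathcal A^\dagger$. The last step of Algorithm 1 thus selects exactly $\mathcal A^\dagger$, and $\tilde x=x^o$. ∎
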